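# A SHORT PROOF OF THE LINEAR MINIMAX EFFICIENCY OF LOCAL LINEAR REGRESSION FOR CLUSTERED DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper gives a short proof of the theorem of Chen, Fan and Jin (2008) that their local linear smoother for clustered data, computed with the true covariance matrices, asymptotically attains the linear minimax risk at an interior point. The setting is theirs: independent and identically distributed clusters of fixed size, covariance eigenvalues bounded away from zero and infinity, covariates with partial densities, and conditional mean squared error over a second order Taylor class. The conditional expectations in the minimax constant are read as limits over shrinking intervals. The lower bound comes from one explicit regression function, which is unfavourable for all linear estimators at once, and the Cauchy–Schwarz inequality. A single law of large numbers evaluates both this bound and the maximum risk of the smoother.

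*Key words and phrases:* Clustered data, Epanechnikov kernel, least favourable function, linear minimax risk, local linear smoother, within-cluster correlation.

## 1. Introduction

When responses are correlated within clusters, an observation far from the point of estimation carries information about the errors of observations near it. How much of this information a curve estimator can use is a basic question in longitudinal smoothing.

Lin and Carroll (2000) found that a kernel estimator need not benefit from the correct correlation. Wang (2003) reduced the variance by bringing in distant observations through a preliminary fit, and Chen and Jin (2005) weighted the local observations by their own covariance matrix. Chen, Fan and Jin (2008), hereafter CFJ, added contrasts between distant observations with equal covariates. Their main theorem, Proposition 2 of that paper, says that under a partial density condition the resulting smoother is asymptotically minimax among linear estimators over a Taylor class. It extends the result of Fan (1992) for independent observations. More recently, Shimizu (2024) and Noack, Olma and Rothe (2026) have developed distribution theory for the ordinary local linear estimator with growing clusters. We know of no proof of the CFJ theorem other than the original one.

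The difficulty is the lower bound. For independent observations it suffices to test every linear estimator against a truncated parabola. With correlation this function is too easy, since it vanishes at distant covariates and the responses there reveal their errors. CFJ therefore first restrict the weights so that only contrasts of distant responses appear, and then show that the restriction costs nothing. That last step uses an auxiliary bandwidth, a bound on the largest weight of an efficient estimator, a second test function built from the signs of the weights, and an estimate of cross terms.

Our approach is to change the test function and leave the weights unrestricted. At the distant covariates of each cluster we alter the parabola by the amount that the correlation predicts. The altered function stays in the Taylor class, and the argument for independent data then applies directly. None of the four devices above is needed, and no result of CFJ is used.

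Several ingredients are classical. Linear minimax estimation over Taylor classes is treated by Sacks and Ylvisaker (1978). The parabola and the one-dimensional risk bound are used by Fan (1992) and by CFJ, and are an instance of the hardest one-dimensional subproblem of Donoho and Liu (1991) and Donoho (1994). Least favourable functions that depend on the design appear in Armstrong and Kolesár (2018). Choosing nuisance values to minimize information is the idea of Stein (1956). What is added here is the explicit function (A.4) and the short proof that it permits.

Section 2 describes the model and the smoother. Section 3 states the law of large numbers and the minimax theorem, and Section 4 concludes. The proofs are in the Appendix.

## 2. The Clustered Regression Model and the Smoother

Consider the model

$$Y_{ij}=m(X_{ij})+\epsilon_{ij},\qquad j=1,\ldots,J,\quad i=1,\ldots,n, \tag{2.1}$$

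and write $\mathbf y_i,\mathbf x_i,\boldsymbol\epsilon_i$ for the $J$-vectors of cluster $i$. The pairs $(\mathbf x_i,\boldsymbol\epsilon_i)$ are independent and identically distributed, each $X_{1j}$ has a density, and $E(\boldsymbol\epsilon_i|\mathbf x_i)=0$. The eigenvalues of $\Sigma_i=\mathrm{Var}(\boldsymbol\epsilon_i|\mathbf x_i)$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$. We estimate $m$ at an interior point $x_0$, and translate so that $x_0=0$.

The case $J=2$ shows the idea. Suppose that $X_{i1}$ is near $0$ and $X_{i2}$ is not, and let $b$ be the regression coefficient of $\epsilon_{i2}$ on $\epsilon_{i1}$. If $m(X_{i2})=b\,m(X_{i1})$, then $Y_{i2}-bY_{i1}$ has mean zero and is uncorrelated with $Y_{i1}$, so it is of no use to a linear estimator. A Taylor class at $0$ leaves $m(X_{i2})$ enough freedom to arrange this in all such clusters simultaneously.

We now fix notation. Functions act on vectors coordinatewise, $\mathbf 1$ is the vector of ones, and $A^+$ is the Moore–Penrose inverse of $A$. For $S\subset\mathbb R$ let

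$$\mathcal N_i(S)=\{\varphi(\mathbf x_i):\ \varphi=0\text{ on }S\}.$$

This space consists of the vectors that vanish at covariates in $S$ and have equal entries at equal covariates. Let $Q_i(S)$ be the orthogonal projection onto $\mathcal N_i(S)^\perp$, and put

$$M_i(S)=\{Q_i(S)\Sigma_iQ_i(S)\}^+ .$$

Dropping arguments, $Q\Sigma Q$ is zero on $\mathcal N$ and has eigenvalues in $[c_1,c_2]$ on $\mathcal N^\perp$. Thus $M$ is zero on $\mathcal N$, has eigenvalues in $[1/c_2,1/c_1]$ on $\mathcal N^\perp$, and satisfies

$$M=MQ=QM,\qquad Q\Sigma M=Q,\qquad M\Sigma M=M. \tag{2.2}$$

Note that $M_i(S)$ is determined by which covariates of cluster $i$ lie in $S$, and that $M_i(S)\varphi(\mathbf x_i)$ involves only the values of $\varphi$ on $S$.

Take a kernel $K$, that is, a symmetric density supported on $[-1,1]$, a bandwidth $h$ and working covariance matrices $\mathbf V_i$. With $Q_i=Q_i([-h,h])$, set

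$$\mathbf P_i=(\mathbf 1,\mathbf x_i),\qquad \mathbf W_i=\mathrm{diag}\{h^{-1}K(\mathbf x_i/h)\}\,(Q_i\mathbf V_iQ_i)^+ .$$

The CFJ smoother is

$$\hat m(0)=(1,0)\Big(\sum_{i=1}^n\mathbf P_i^T\mathbf W_i\mathbf P_i\Big)^{+}\sum_{i=1}^n\mathbf P_i^T\mathbf W_i\mathbf y_i. \tag{2.3}$$

**Remark 1.** In the notation of CFJ, $Q_i([-h,h])$ is $\mathbf I-\bar{\mathbf 1}_i$, and $Q_1(\{0\})$ is its limit $\mathbf I-\bar{\mathbf 1}_{10}$. Indeed, their matrix $\bar{\mathbf 1}_i$ averages over each group of equal covariates outside $[-h,h]$, and so is the orthogonal projection onto $\mathcal N_i([-h,h])$.

## 3. Asymptotic Behaviour and Minimax Efficiency

Let $\Omega_k$, $1\le k\le 2^J-1$, be the nonempty subsets of $\{1,\ldots,J\}$. If the $X_{1j}$ with $j\in\Omega_k$ share a value that no other covariate of the cluster takes, call that value $Z_k$. Otherwise put $Z_k=\infty$. We assume the partial density condition of Chen and Jin (2005) and CFJ. Near $0$, each $Z_k$ has a continuous density $f_k$, with $\sum_kf_k(0)>0$, and as $h\to0$,

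$$P\big(\{j:|X_{1j}|\le h\}=\Omega_k\big)=P(|Z_k|\le h)+o(h). \tag{3.1}$$

Define $q_i(x)=\mathbf 1^TM_i(\{x\})\mathbf 1$. If exactly $d\ge0$ covariates of cluster $i$ equal $x$, then $Q_i(\{x\})\mathbf 1$ is their indicator vector, so that $d/c_2\le q_i(x)\le d/c_1$. The constants of CFJ are

$$\xi_{k0}=E\{q_1(Z_k)\mid Z_k=0\},\qquad \lambda=\sum_kf_k(0)\,\xi_{k0}>0, \tag{3.2}$$

where terms with $f_k(0)=0$ are omitted. The conditioning event has probability zero. Throughout, $\xi_{k0}$ means the limit of $E\{q_1(Z_k)|Z_k\in I\}$ as intervals $I$ containing $0$ shrink to $0$, and this limit is taken to exist.

**Remark 2.** The limit exists if $x\mapsto E\{q_1(Z_k)|Z_k=x\}$ is continuous at $0$. CFJ leave the convention implicit, but use it when they take $\xi_{k0}$ outside the integral in Step 3 of their proof. Section A.3 shows that the theorem would be false if only symmetric intervals were used. CFJ also assume that $\Sigma_1$ is continuous in $\mathbf x_1$, which we do not need.

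For a bandwidth $h$ and a constant $L\ge1$, put $\mathbf u_i=\mathbf x_i/h$ and

$$\langle\varphi,\psi\rangle_L=\frac1{nh\lambda}\sum_{i=1}^n\varphi(\mathbf u_i)^TM_i([-Lh,Lh])\,\psi(\mathbf u_i).$$

The following result contains all the asymptotics that we require.

**Proposition 1.** *Assume the model of Section 2 and the conditions above. Let $L\ge1$ be fixed, $h\to0$ and $nh\to\infty$. For continuous functions $\varphi$ and $\psi$,*

$$\langle\varphi,\psi\rangle_L=\int_{-L}^L\varphi\psi+o_P(1), \tag{3.3}$$

$$\sup_{|\rho|\le|\psi|}|\langle\varphi,\rho\rangle_L|\le\int_{-L}^L|\varphi\psi|+o_P(1), \tag{3.4}$$

*where the supremum is over all functions $\rho$ dominated pointwise by $|\psi|$.*

We turn to the minimax problem. For a fixed $C>0$, let

$$\mathcal C_2=\{m:\ |m(x)-m(0)-m'(0)x|\le Cx^2/2\ \text{ for all }x\}.$$

A linear estimator has the form $\hat S=\sum_i\mathbf w_i^T\mathbf y_i$, with weights that may depend on all the covariates. Its mean squared error, given the covariates, is

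$$\mathrm{MSE}(\hat S,m)=\Big\{\sum_i\mathbf w_i^Tm(\mathbf x_i)-m(0)\Big\}^2+\sum_i\mathbf w_i^T\Sigma_i\mathbf w_i. \tag{3.5}$$

Let $R_{0,\mathcal L}(n,\mathcal C_2)$ be the infimum of $\sup_{m\in\mathcal C_2}\mathrm{MSE}(\hat S,m)$ over linear estimators. Let $R^*_{0,1}(n,\mathcal C_2)$ be the same infimum over the smoothers (2.3).

**Proposition 2** (Chen, Fan and Jin (2008)). *Assume the model of Section 2 and the conditions of this section. Put*

$$h_o=\Big(\frac{15}{nC^2\lambda}\Big)^{1/5},\qquad r_n=\frac34\,15^{-1/5}C^{2/5}(n\lambda)^{-4/5}.$$

(i) *The smoother* (2.3) *with $\mathbf V_i=\Sigma_i$, bandwidth $h_o$ and the Epanechnikov kernel $K_0(u)=\frac34(1-u^2)_+$ satisfies*

$$\sup_{m\in\mathcal C_2}\mathrm{MSE}\{\hat m(0),m\}=R_{0,\mathcal L}(n,\mathcal C_2)\{1+o_P(1)\}.$$

(ii) *The two minimax risks satisfy*

$$R^*_{0,1}(n,\mathcal C_2)=R_{0,\mathcal L}(n,\mathcal C_2)\{1+o_P(1)\}=r_n\{1+o_P(1)\}.$$

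**Remark 3.** The supremum over $m$ is taken with the covariates held fixed. A test function may therefore depend on them, as one of those in CFJ does. Ours is discontinuous, but this is immaterial. Every member of $\mathcal C_2$ is a linear function plus $Cx^2s(x)/2$ with $|s|\le1$, and a smooth $s$ bounded by $1$ can match any such $s$ at the finitely many design points. Restricting $\mathcal C_2$ to smooth functions thus changes none of the maximum risks.

## 4. Concluding Remarks

The two halves of the proof rest on the same identity, $M\Sigma M=M$. With window $[-h,h]$ it gives the variance of the smoother, whose weights have the form $M\varphi$. With window $[-Lh,Lh]$ it gives the information in the test function, whose values have the form $\Sigma M\varphi$. The limit in Proposition 1 is the same for both windows when $\varphi$ is supported on $[-1,1]$, and this is why the same constant $\lambda$ governs both bounds.

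The construction uses the freedom that a Taylor class allows away from the point of estimation. It makes no claim about classes with a global bound on $m''$, or about integrated loss.

## Appendix: proofs

### A.1. Proof of Proposition 1

Let $S=[-Lh,Lh]$, and let $D_i$ be the number of distinct covariate values of cluster $i$ in $S$. Summing (3.1) over $k$, with $Lh$ in place of $h$, gives $P(D_1\ge1)=ED_1+o(h)$. Hence

$$P(D_1\ge2)\le ED_1-P(D_1\ge1)=o(h),$$

and by Markov's inequality only $o_P(nh)$ clusters have $D_i\ge2$.

If $D_i\le1$, then for any functions $\varphi$ and $\rho$,

$$\varphi(\mathbf u_i)^TM_i(S)\rho(\mathbf u_i)=\sum_{x\in S}q_i(x)\varphi(x/h)\rho(x/h). \tag{A.1}$$

Both sides vanish if $D_i=0$. If $x$ is the only value in $S$, then $M_i(S)=M_i(\{x\})$, and $\varphi$ and $\rho$ may be replaced by their values at $x/h$. For every cluster, each side of (A.1) is at most $(J/c_1)\|\varphi\|\|\rho\|$ in absolute value, where the norms are suprema over $[-L,L]$. Therefore

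$$|\langle\varphi,\rho\rangle_L-T_n(\varphi\rho)|\le\|\varphi\|\|\rho\|\,o_P(1),\qquad T_n(F)=\frac1{nh\lambda}\sum_{i=1}^n\sum_{x\in S}q_i(x)F(x/h),$$

with an $o_P(1)$ term that does not depend on $\varphi$ or $\rho$. Since $q_i\ge0$, we have $|T_n(\varphi\rho)|\le T_n(|\varphi\psi|)$ whenever $|\rho|\le|\psi|$. Both assertions thus follow if $T_n(F)\to\int_{-L}^LF$ in probability for continuous $F$.

As an interval $I$ containing $0$ shrinks, (3.2) gives

$$E\sum_{x\in I}q_1(x)=\sum_kE\{q_1(Z_k)|Z_k\in I\}\,P(Z_k\in I)=\lambda|I|+o(|I|).$$

Any interval either contains $0$ or is the difference of two intervals that do. So $ET_n(F)\to\int_{-L}^LF$ for step functions $F$ and, by uniform approximation, for continuous $F$. The $n$ inner sums in $T_n(F)$ are independent and bounded, and each is nonzero with probability $O(h)$. Hence $\mathrm{Var}\,T_n(F)=O\{(nh)^{-1}\}\to0$. ∎

### A.2. Proof of Proposition 2

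Put $h=h_o$ and $\theta=Ch^2/2$. Then

$$\theta^2nh\lambda=15/4,\qquad r_n=\theta^2/5. \tag{A.2}$$

*Step 1: the lower bound.* For any $m$ and any weights,

$$m(0)=\Big\{m(0)-\sum_i\mathbf w_i^Tm(\mathbf x_i)\Big\}\cdot1+\sum_i(\Sigma_i^{1/2}\mathbf w_i)^T\,\Sigma_i^{-1/2}m(\mathbf x_i).$$

By (3.5) and the Cauchy–Schwarz inequality, every linear estimator satisfies

$$\mathrm{MSE}(\hat S,m)\ge\frac{m(0)^2}{1+\mathcal I(m)},\qquad \mathcal I(m)=\sum_im(\mathbf x_i)^T\Sigma_i^{-1}m(\mathbf x_i). \tag{A.3}$$

Let $g(u)=(1-u^2)_+$, $L=(1+J^{1/2}c_2/c_1)^{1/2}$ and $M_i=M_i([-Lh,Lh])$. Define $m_*$ by

$$m_*(\mathbf x_i)=\theta\,\Sigma_iM_i\,g(\mathbf u_i),\qquad i=1,\ldots,n, \tag{A.4}$$

and by $m_*(x)=\theta g(x/h)$ off the design points.

We check that this is a member of $\mathcal C_2$. Since $Q\Sigma M=Q$, the right side of (A.4) differs from $\theta g(\mathbf u_i)$ by a vector in $\mathcal N_i([-Lh,Lh])$. It thus assigns equal values to equal covariates, and agrees with $\theta g(x/h)$ on $[-Lh,Lh]$. Almost surely no value occurs in two clusters, because the clusters are independent and the covariates have densities. So $m_*$ is well defined, with $m_*(0)=\theta$ and $m_*'(0)=0$. For $|x|\le Lh$ we have $|m_*(x)-\theta|\le\theta(x/h)^2$. For $|x|>Lh$, the bounds $\|\Sigma_iM_i\|\le c_2/c_1$ and $0\le g\le1$ give

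$$|m_*(x)-\theta|\le\theta(1+J^{1/2}c_2/c_1)=\theta L^2\le\theta(x/h)^2.$$

As $\theta(x/h)^2=Cx^2/2$, it follows that $m_*\in\mathcal C_2$.

Now $M\Sigma M=M$ and $\int g^2=16/15$, so (3.3) and (A.2) yield

$$\mathcal I(m_*)=\theta^2nh\lambda\,\langle g,g\rangle_L=4+o_P(1).$$

The function $m_*$ does not depend on the estimator. Hence (A.3) gives $R_{0,\mathcal L}(n,\mathcal C_2)\ge r_n\{1+o_P(1)\}$.

*Step 2: the upper bound.* Now take $L=1$ and $M_i=M_i([-h,h])$, and omit the subscript $L$. By (3.3),

$$A_n=\begin{pmatrix}\langle K_0,1\rangle&\langle K_0,u\rangle\\ \langle uK_0,1\rangle&\langle uK_0,u\rangle\end{pmatrix}=\begin{pmatrix}1&0\\0&1/5\end{pmatrix}+o_P(1).$$

We work on the event that $A_n$ is invertible, whose probability tends to one. The first row $(\alpha,\beta)$ of $A_n^{-1}$ tends to $(1,0)$ in probability. Put $\kappa(u)=(\alpha+\beta u)K_0(u)$. Dividing the second column of $\mathbf P_i$ by $h$ does not change the intercept (2.3), so the smoother in (i) is

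$$\hat m(0)=\frac1{nh\lambda}\sum_i\kappa(\mathbf u_i)^TM_i\mathbf y_i,\qquad\text{with }\ \langle\kappa,1\rangle=1,\quad\langle\kappa,u\rangle=0.$$

Any $m\in\mathcal C_2$ can be written as $m(hu)=m(0)+hm'(0)u+\theta\rho(u)$ with $|\rho(u)|\le u^2$. The bias is then

$$\theta\langle\kappa,\rho\rangle=\theta\{\alpha\langle K_0,\rho\rangle+\beta\langle uK_0,\rho\rangle\}.$$

By (3.4) and $\int u^2K_0=1/5$, its absolute value is at most $\theta\{1/5+o_P(1)\}$, uniformly over $\mathcal C_2$. By $M\Sigma M=M$, (3.3), (A.2) and $\int K_0^2=3/5$, the variance is

$$\frac{\langle\kappa,\kappa\rangle}{nh\lambda}=\frac{4\theta^2}{15}\Big\{\frac35+o_P(1)\Big\}.$$

The maximum mean squared error is therefore at most $\theta^2\{1/25+4/25+o_P(1)\}=r_n\{1+o_P(1)\}$.

The smoothers (2.3) are linear, so the two steps give

$$r_n\{1+o_P(1)\}\le R_{0,\mathcal L}(n,\mathcal C_2)\le R^*_{0,1}(n,\mathcal C_2)\le\sup_{m\in\mathcal C_2}\mathrm{MSE}\{\hat m(0),m\}\le r_n\{1+o_P(1)\}.$$

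This proves (i) and (ii). ∎

### A.3. The example for Remark 2

This example plays no part in the preceding proofs. Let $J=2$, let $X_{11}$ be uniform on $[-1,1]$, and put $X_{12}=X_{11}+3\,\mathrm{sgn}(X_{11})$. Let $\Sigma_1=\sigma^2(X_{12})\mathbf I$, where $\sigma^2$ is continuous, equals $1$ on $[-4,-3]$ and equals $1/3$ on $[3,4]$. The partial density condition holds, and $q_1(X_{11})$ is $1$ or $3$ according as $X_{11}$ is negative or positive. Symmetric intervals would give $\lambda=1$. Define $h$, $\theta$ and $r_n$ with this value.

For $0\le b\le2$, the function given by $m_b(hu)=\theta(1-bu-u^2)_+$ lies in $\mathcal C_2$, because $1-bu\ge-u^2$. By Chebyshev's inequality, $\mathcal I(m_b)$ tends in probability to

$$\frac{15}4\int(1-bu-u^2)_+^2\,w(u)\,du,$$

where $w=1/2$ for $u<0$ and $w=3/2$ for $u>0$. At $b=0$ this limit equals $4$ and has derivative $-15/8$, so it is less than $4$ for small $b>0$. By (A.3), the linear minimax risk then exceeds $r_n$ by a fixed factor greater than one, with probability tending to one.
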